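# Hacks Encode Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. estimate time-varying hazards from interval-censored hacking times by maximum likelihood, with a total variation penalty, a monotonicity constraint, or both. We show that their finite-dimensional problem is universal even when there are no features. With real inspection times and site-specific right censoring, every nonempty polytope $\{x\in[0,1]^m: Ax=b\}$ is affinely isomorphic to the set of optimal hazards for a data set of $O(m+\mathrm{nnz}(A))$ sites. On rational inputs, fitting the model to high accuracy is equivalent to sparse linear programming under nearly linear time reductions. For their discretized logarithmic penalty, with the tuning parameter part of the input, no polynomial-time algorithm comes within $n^{1-\varepsilon}$ of the optimum on $n$ sites unless P = NP. On the same inputs a constant hazard comes within $O(n\log n)$. All results concern worst-case data.

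## 1 Introduction

A blacklist tells us that a website was compromised at some time between two inspections. Liu, Smola, Soska, Wang, Zheng and Zhou [1] turn such records into piecewise constant hazard curves, and read the jumps as attack campaigns. Their representer theorem reduces estimation to a fused lasso problem on the grid of inspection times. They solve it with a stochastic proximal method, for which they quote a rate of convergence to a stationary point that is polynomial in the inverse accuracy.

There are good reasons to expect more. The proximal step takes linear time [2]. With exact event times, an increasing hazard is fitted by isotonic regression [3]. With interval censoring and no shape constraint, the fitted probabilities are unique [4, 5]. At least for a single curve, one would hope for an essentially unique answer and a fast special-purpose solver.

In this paper we show that a single curve already contains all of linear programming.

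1. The set of optimal hazards can be any polytope, using a number of sites linear in its description (Theorem 3).
2. At high accuracy, the problem without features, the problem with time-varying features, and sparse linear programming admit exactly the same running time exponents (Theorem 7).
3. For the logarithmic penalty, the trivial bound on the optimization error cannot be improved by a power of $n$ in polynomial time, unless P = NP (Theorem 8).

The first two results cover the unpenalized monotone model, that is, the classical maximum likelihood estimator of an increasing hazard.

**Related work.** Universality theorems are known for three-way transportation polytopes [6] and local marginal polytopes [7]. Ding, Kyng and Zhang [8], refining Itai [9], proved that two-commodity flow is equivalent to linear programming under nearly linear time reductions. We take this notion of equivalence from them. Breaking a linear system into equations in three variables is a standard first step in such reductions.

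Jump penalties are NP-hard for general linear inverse problems [10, 11], and Chen et al. [12] prove inapproximability for a broad class of concave penalties. Those reductions choose a design matrix. Here we can only choose intervals on a line, each entering the likelihood with weight one.

Algorithms for related shape constraints under interval censoring appear in [13, 14]. We know of no earlier universality or hardness theorem for the estimators studied here.

## 2 Background

### 2.1 Hazard Regression

There are $n$ sites. Site $i$ was last seen clean at time $t_i\ge0$. A *hacked* site was found compromised at a time $T_i>t_i$. The other sites are *clean*, that is, right-censored at $t_i$. As is usual in survival analysis, clean sites may have different censoring times. The likelihood in [1] is written with a common one, and Remark 9 treats that convention.

The *grid* consists of $0$ and all inspection times. A hazard $w\ge0$ is constant between consecutive grid points. Write $W(t)=\int_0^tw$, and let $J(\tau)$ be the jump of $w$ at an interior grid point $\tau$. Without features, the objective of [1] is

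$$F_\gamma(W)=\sum_{i=1}^nW(t_i)+\sum_{i\text{ hacked}}\phi(\Delta_i)+\gamma\sum_\tau|J(\tau)|,\tag{2.1}$$

where $\Delta_i=W(T_i)-W(t_i)$ and $\phi(u)=-\log(1-e^{-u})$.

The *standard* model allows every $w\geq0$. The *monotone* model also requires $J\ge0$. The *log* variant of either replaces $|J|$ by $\log(1+|J|)$, which is the discretized penalty of [1] with offset one. A *$\delta$-minimizer* is a feasible point whose objective is within $\delta$ of the infimum.

In the *full* problem, site $i$ has hazard $w_0(t)+\sum_jx_{ij}(t)w_j(t)$, and every $w_j$ is constrained and penalized as above. The features are nonnegative and piecewise constant, and the input lists their nonzero pieces.

Although [1] treats the loss as nonconvex, it is convex: $-\phi'(u)=g(u):=1/(e^u-1)$ is decreasing. We also use the following scaling rule. Multiplying all times by $\lambda$, while keeping the grid values of $W$, preserves the loss and divides the jumps by $\lambda$.

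### 2.2 Linear Programs

After adding slack variables and rescaling, every polytope takes the form

$$P=\{x\in[0,1]^m:Ax=b\}.\tag{2.2}$$

We write $\mathrm{nnz}(A)$ for the number of nonzero entries of $A$. By *sparse linear programming* to accuracy $\delta$ we mean finding $x\in[0,1]^m$ with $\|Ax-b\|_\infty\le\delta$, given that $P\neq\emptyset$. A linear objective is handled by bisection.

**Definition 1.** A problem *admits exponent* $\alpha\ge1$ if some algorithm solves it to accuracy $2^{-L}$ in time $S^\alpha L^{O(1)}$, whenever the input consists of $S$ rationals of at most $L$ bits and $L\ge\log_2S$. Matrices are given by their nonzero entries.

General linear programming solvers take about matrix multiplication time, which is at least quadratic in the dimension even for sparse inputs (see [8]).

## 3 Encoding Linear Programs

### 3.1 The set of optimal hazards

**Example 2.** Take the monotone model with $\gamma=0$, clean sites at times $1$ and $3$, and one site hacked in $(0,2]$. The objective is $W(1)+W(3)+\phi(W(2))$. Since $W$ is convex, $W(1)+W(3)\ge2W(2)$. The minimizers are therefore

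$$(W(1),W(2),W(3))=(u-s,\ u,\ u+s),\qquad u=\log\tfrac32,\quad u/2\le s\le u.$$

The graph of $W$ over $[1,3]$ behaves like a straight lever that turns freely about its midpoint.

Overlapping censoring intervals can connect many such levers.

**Theorem 3 (Universality).** *Fix either the monotone model with $\gamma\ge0$ or the standard model with $\gamma>0$. Let $P$ in (2.2) be nonempty, with $A,b$ real. There is a data set with no features, real inspection times and $O(m+\mathrm{nnz}(A))$ sites, together with grid points $v_1,\dots,v_m$ and a number $\kappa>0$, such that*

$$W\mapsto\kappa\,(J(v_1),\dots,J(v_m))$$

*is a bijection from the minimizers of (2.1) onto $P$.*

The order of the size bound is optimal. Indeed, $n$ sites give at most $2n$ parameters, so the cube $[0,1]^m$ needs $n\ge m/2$. For the cube, each of the $2^m$ patterns of presence and absence of change points at $v_1,\dots,v_m$ occurs in an optimal hazard.

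**Remark 4 (Where uniqueness survives).** In the construction, different minimizers assign different probabilities to the observed intervals. This cannot happen in a class of distributions closed under mixtures, because the logarithm is strictly concave. It is therefore impossible for the standard model with $\gamma=0$, and for unpenalized *decreasing* hazards [15].

### 3.2 Construction

All constants in $O(\cdot)$ are absolute, and we do not optimize them.

**Averaging systems.** Delete the zero rows of $A$ and scale the others to unit $\ell_1$ norm. Introduce $2m$ *primary* variables, standing for $x_i$ and $1-x_i$. Each row now says that a weighted average of primary variables equals a number in $[0,1]$. Add $m$ rows saying that each complementary pair has average $1/2$.

Compute each weighted average by a chain of two-term averages, with a new auxiliary variable at each step. Also add two dummy auxiliary variables, set equal to zero. We obtain variables $y_1,y_2,\ldots$ and equations of two types:

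$$\text{(A)}\quad y_k=(1-\theta)y_i+\theta y_j,\ \ 0<\theta<1;\qquad\qquad\text{(C)}\quad y_i=\beta,\ \ 0\le\beta\le1.$$

Number the variables with the dummies first and last. Let $M=O(m+\mathrm{nnz}(A))$ be a power of two that exceeds both a large absolute constant and the total number of variables and equations.

Each $x\in[0,1]^m$ determines, through the equations (A), a vector $y(x)$ with entries in $[0,1]$ and dummies zero. Let $r(x)$ be its largest violation of an equation (C). For the system just built, $r(x)=\|Ax-b\|_\infty$. What follows applies to any values of the $\theta$'s and $\beta$'s in the stated ranges.

**Lemma 5.** *Suppose $y\ge-\zeta$ violates each equation by at most $\zeta$. Obtain $x$ by clipping the corresponding primary coordinates to $[0,1]$. Then $\|y-y(x)\|_\infty$ and $r(x)$ are $O(M\zeta)$.*

*Proof.* Complementary variables sum to $1+O(\zeta)$ and are both at least $-\zeta$. Hence the primary coordinates have error $O(\zeta)$. Each averaging step adds at most $\zeta$ to the error. ∎

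**Blocks.** Variable $y_i$ gets a block of grid points with center $v_i=2+i/M$. The $l$th equation of type (A) gets a block with center $4+l/M$. Put

$$\eta=M^{-20},\qquad h=\begin{cases}16M\eta&\text{in blocks of primary variables},\\ M^{-10}&\text{in all other blocks.}\end{cases}$$

Let $f(t)=t$ on $[0,1]$ and $f(t)=(t^2+1)/2$ on $[1,7]$. The *reference curve* $B$ is the tangent line to $f$ at $c$ within distance $M^{-2}$ of each center $c$. Elsewhere $B=f$.

**Targets, flows and charge.** Fix a tolerance $\rho\ge0$ below a small absolute constant. We give each hacked site a *target* $u_i\in[1/2,25]$ and a *flow* $g_i>0$ with

$$|\log(1+1/g_i)-u_i|\le\rho.\tag{3.1}$$

These numbers guide the construction but are not part of the data. All flows lie between positive absolute constants. A target of at least $1$ has flow below $1$, and the target $1/2$ has flow above $1$.

The *charge* of the data set is the signed measure

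$$\nu=\sum_i\delta_{t_i}+\sum_{i\text{ hacked}}g_i(\delta_{t_i}-\delta_{T_i}),$$

with any mass at $0$ discarded.

**Ties.** Although sites have unit weight, we need real-valued charges. A *tie of strength* $\mu\ge1$ at a time $T\ge2$ consists of $N$ sites hacked in $(s,T]$. Each has flow $\mu/N$ and target $B(T)-s$, where $s\in[1/8,7/8]$.

Such a tie exists with $N=O(\mu)$. As $s$ varies, $g(B(T)-s)$ covers a subinterval of $(0,1)$ whose endpoints have ratio at least $e^{3/4}>2.1$. This interval contains some $\mu/N$, with room to spare. Choose $s$ to satisfy (3.1). The tie puts charge $-\mu$ at $T$ and $N+\mu$ at $s$.

The data set is assembled in four steps.

**Step 1: wires.** The *port* of a variable block is its center. The block of an equation (A), with center $c$, has two ports $c$ and $c+h$. They bound a *beam* with marked point $c+\theta h$. Add three hacked sites, called *wires*, with intervals

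$$(v_i,\,c],\qquad(v_k,\,c+\theta h],\qquad(v_j,\,c+h].$$

Such a wire $(t,T]$ has target $B(T)-B(t)-\eta$. Put three clean sites at each of the two ports. If the flows are $g_1,g_2,g_3$ in this order, the charge on the block is

$$a_-\delta_c+a_+\delta_{c+h}+g_2\big[(1-\theta)\delta_c-\delta_{c+\theta h}+\theta\delta_{c+h}\big],\tag{3.2}$$

where $a_-=3-g_1-(1-\theta)g_2\ge1$ and $a_+=3-g_3-\theta g_2\ge1$.

For an equation (C), add a wire $(0,v_i]$ with target $B(v_i)-\eta\beta$. At each $v_i$ put two clean sites, plus one for every wire ending there. The charge at $v_i$ is now $2a_i$ for some $a_i\ge1$.

**Step 2: levers.** A *lever* with port $q$, direction $e=\pm1$ and load $a$ has *pivot* $q+eh$ and *tip* $q+e(1+a)h$. Put one clean site at the tip and a tie of strength $1+a$ at the pivot. Together with charge $a$ already at the port, this gives

$$a\delta_q-(1+a)\delta_{\rm pivot}+\delta_{\rm tip}.\tag{3.3}$$

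Attach two opposite levers of load $a_i$ to each $v_i$. Attach outward levers of loads $a_-$ and $a_+$ to the left and right ends of each beam. The loads sum to $O(M)$, so each block lies within $O(M^{-9})$ of its center.

**Step 3: balancing the penalty.** Let $\Gamma\ge0$ be an integer. Put $\Gamma$ clean sites at time $1$, $\Gamma+1$ at time $6$, and one at time $7$. Add $\lfloor\Gamma/g_7\rfloor$ sites hacked in $(0,7]$, with target $25$ and common flow $g_7$. Add a tie of strength $1$ at time $6$, and a tie of strength $\Gamma+1-g_7\lfloor\Gamma/g_7\rfloor\in[1,2)$ at time $7$. Apart from the left endpoints of the ties, this step contributes

$$\Gamma(\delta_1+\delta_6-\delta_7).\tag{3.4}$$

**Step 4: anchoring the ties.** Let $\sigma$ be the charge at the left endpoints of all ties. It is a positive measure on $[1/8,7/8]$ of mass $|\sigma|=O(M)$, uniformly in $\Gamma$. Add $N_0=\lceil2|\sigma|\rceil+6$ sites hacked in $(0,1/2]$, with target $1/2$ and common flow $g_0$. Write

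$$N_0g_0/2-\int t\,d\sigma=K+2s_0,\qquad K\in\mathbb Z,\quad s_0\in[1/4,3/4).$$

The left side is at least $3$, so $K>0$. Put $K$ clean sites at time $1$ and two at $s_0$. The charge not yet accounted for is

$$\sigma+2\delta_{s_0}-N_0g_0\delta_{1/2}+K\delta_1,\tag{3.5}$$

and its first moment is zero. There are $O(M+\Gamma)$ sites in all.

**The intended solutions.** For $x\in[0,1]^m$ and $y=y(x)$, define $W^x=B-d^x$ on the grid. The *depth* $d^x$ is

- zero outside the blocks and at every pivot;
- $\eta y_i$ at $v_i$;
- $\eta(1+y_i)$ and $\eta(1+y_j)$ at the left and right ports of an equation (A);
- affine along each lever and each beam.

**Proposition 6.** *There is an integer $\Gamma_M$ with $M\le\Gamma_M=O(M)$ such that the following holds for both models with $\Gamma=\Gamma_M$, and for the monotone model with $\Gamma=0$. For some number $F_*$, every feasible $W$ has $F_\Gamma(W)\ge F_*$. Moreover:*

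*(i) Each $W^x$ has a positive nondecreasing hazard, and $F_\Gamma(W^x)-F_*=O\big(M(\rho+\eta r(x))^2\big)$.*

*(ii) Let $W$ be feasible with $F_\Gamma(W)\le F_*+\delta$, where $\delta$ is below a small absolute constant. Put $\xi=\sqrt\delta+\rho$ and $y_i=(B(v_i)-W(v_i))/\eta$, and obtain $x$ by clipping as in Lemma 5. Then*

$$r(x)=O(M\xi/\eta),\qquad\|W-W^x\|_\infty=O(M^2\xi),\qquad\sum_{\tau<1}|J(\tau)|\le8\delta.$$

The proof, given in the appendix, uses the charge as a dual certificate. Theorem 3 is the case $\rho=\delta=0$.

### 3.3 Algorithms

A positive tolerance lets us use rational inspection times. This determines how far the solver in [1] can be improved.

**Theorem 7 (Equivalence with linear programming).** *For every $\alpha\ge1$, if one of the following problems admits exponent $\alpha$, then all four do:*

1. *sparse linear programming;*
2. *the monotone model without features, at any fixed rational $\gamma\ge0$;*
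3. *the standard model without features, at any fixed rational $\gamma>0$;*
4. *the full problem, with the model (standard or monotone) and $\gamma\ge0$ given as input.*

Thus the full problem can be solved in time polynomial in its size and in the number of correct digits. On the other hand, a nearly linear time high-accuracy solver for a single curve would give one for every sparse linear program.

**The non-convex penalty.** When time is measured in small units, the logarithmic penalty is a slight concave perturbation of total variation. It then prefers certain vertices of the optimal polytope, and finding them is hard.

**Theorem 8 (Inapproximability).** *Fix $\varepsilon\in(0,1)$ and the log variant of either model, with $\gamma$ part of the input. Unless P = NP, no polynomial-time algorithm always returns an $n^{1-\varepsilon}$-minimizer. This holds even when there are no features and all input numbers have $O(\log n)$ bits.*

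The exponent is sharp. On such inputs, take the constant hazard equal to the reciprocal of the last inspection time. Since $\phi(u)\le\log(1+1/u)$, its objective is $O(n\log n)$, and the objective is never negative.

**Remark 9 (Clean sites are not needed for hardness).** Before rescaling time, replace each clean site at $t$ by a site hacked in $(t,7+Z]$. The new objective is at least the old objective of the restriction to $[0,7]$. Extending $W^x$ linearly costs at most $n\phi(Z)$. The hardness proofs use near-optimality only through comparison with some $W^x$. They therefore go through with $Z=O(L)$ in Theorem 7 and $Z=O(\log M)$ in Theorem 8. In particular, both theorems hold when all right censoring must occur at one common time.

## 4 Conclusion

Interval censoring, combined with either monotonicity or a total variation penalty, makes the estimation of a single hazard curve as general as linear programming. Features do not change the running time exponent, and the logarithmic penalty makes the problem NP-hard.

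Our data sets are finely tuned, and their optimal hazards differ by polynomially small amounts. The results leave room for uniqueness or faster algorithms on random data, and for fast low-accuracy methods in the convex models.

## Appendix A: Proofs of technical results

### Proof of Proposition 6

**The certificate.** Let $u_i'=\log(1+1/g_i)$, so that $\phi'(u_i')=-g_i$. Define

$$D_i(u)=\phi(u)-\phi(u_i')+g_i(u-u_i')\ge0,\qquad F_*=\sum_{i\text{ hacked}}\big(\phi(u_i')+g_iu_i'\big).$$

The loss in (2.1) equals $F_*+\sum_iD_i(\Delta_i)+\int W\,d\nu$. We compute the *potential* $p(\tau)=\int(t-\tau)_+\,d\nu(t)$ by splitting $\nu$ into its parts.

Each lever charge (3.3), and each beam charge (the last term of (3.2)), has zero mass and zero first moment. Its potential is a nonnegative tent supported on the lever or beam. The tent peaks at the only interior grid point $z$, which is the pivot or the marked point.

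For (3.5), put $G(t,\tau)=\min(t,\tau)(1-\max(t,\tau))$. On $[0,1]^2$ we have

$$(t-\tau)_+=t(1-\tau)-G(t,\tau),\qquad G(t,\tau)\le\min(\tau,1-\tau)=2G(\tfrac12,\tau).$$

The potential of (3.5) vanishes for $\tau\geq1$. On $[0,1]$ it equals

$$N_0g_0G(\tfrac12,\tau)-\int G(t,\tau)\,d(\sigma+2\delta_{s_0})(t)\ \ge\ \min(\tau,1-\tau).\tag{A.1}$$

Let $p_0\ge0$ be the sum of the potentials so far. It vanishes at $0$, $1$, $6$, and at all ports and tips. Also $p_0\le C_1M$ for an absolute integer $C_1\ge1$, whatever the value of $\Gamma$. Set $\Gamma_M=2C_1M+2$.

The potential of (3.4) is $-\Gamma\psi$, where $\psi(\tau)=\min(\tau,1,7-\tau)$. Thus $p=p_0-\Gamma\psi$ and $p(0)=0$. Substituting $W(t)=w(0+)t+\sum_\tau J(\tau)(t-\tau)_+$ gives

$$F_\Gamma(W)-F_*=\sum_iD_i(\Delta_i)+\sum_\tau\big[(p_0-\Gamma\psi)J+\Gamma|J|\big](\tau).\tag{A.2}$$

If $J\ge0$, the bracket is at least $p_0J$. A negative $J$ occurs only in the standard model, where $\Gamma=\Gamma_M$. The bracket is then at least $(\Gamma-p_0)|J|\ge(p_0+1)|J|$. Writing $J_-$ for the negative part, we obtain

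$$F_\Gamma(W)-F_*\ \ge\ \sum_iD_i(\Delta_i)+\sum_\tau\big[p_0|J|+J_-\big](\tau)\ \ge\ 0.\tag{A.3}$$

**Part (i).** The hazard of $W^x$ equals $1$ on $(0,1)$ and has no jump at pivots or marked points.

In a variable block with center $c$, the two slopes are $c\mp\eta y_i/h$. The jump at the port is $2\eta y_i/h\ge0$.

In an equation block, the three slopes are

$$c-\eta(1+y_i)/h,\qquad c+\eta(y_i-y_j)/h,\qquad c+\eta(1+y_j)/h.$$

The two jumps are $\eta(1+2y_i-y_j)/h$ and $\eta(1+2y_j-y_i)/h$. Both are nonnegative.

Each tip lies within $O(M^{-9})$ of its center $c$, and there $W^x=f(c)+O(M^{-9})$. Between blocks with consecutive centers $c<c'$, the slope is therefore

$$(c+c')/2+O(M^{-8}).\tag{A.4}$$

This also holds before the first block with $c=1$, and after the last with $c'=6$. On $(6,7)$ the slope is $13/2$. Lever slopes differ from their centers by at most $1/(16M)$, and $c'-c\ge1/M$. So the jumps at the tips, at $1$ and at $6$ are positive.

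All nonzero jumps are thus positive and occur where $p_0=0$ and $\psi=1$. Every bracket in (A.2) vanishes. Each $\Delta_i$ equals its target, except on wires of type (C), where it differs by at most $\eta r(x)$. Since $\phi''$ is bounded on $[1/4,26]$ and there are $O(M)$ sites, (i) follows.

**Part (ii).** Put $d=B-W$ on the grid. The right side of (A.3) is a sum of nonnegative terms and is at most $\delta$. We draw three consequences.

First, $D_i$ is convex, has minimum $0$ at $u_i'$, and has second derivative bounded below by a positive constant on $[1/4,26]$. Hence $\Delta_i=u_i+O(\xi)$ for every hacked site.

Second, consider a lever or beam with interior point $z$ carrying charge $-\mu$. Here $\mu$ is bounded below by a positive constant. Integrating $W$ against the charge of this lever or beam gives

$$\mu\,(\mathrm{chord}(z)-W(z))=p_0(z)J(z),$$

where the chord interpolates $W$ at the two ends. So $W(z)$ is within $O(\delta)$ of its chord. The same holds for $d$, because $B$ is affine on each block.

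Third, on $[0,1]$ we have $W(t)-tW(1)=-\sum_{\tau<1}G(t,\tau)J(\tau)$. By (A.1) this is at most $\delta$ in absolute value. All grid points in $(0,1)$ lie in $[1/8,7/8]$, so (A.1) also gives $\sum_{\tau<1}|J(\tau)|\le8\delta$.

We now follow the construction backwards. The sites hacked in $(0,1/2]$ give $W(1/2)=1/2+O(\xi)$, and so $d=O(\xi)$ on $[0,1]$. The ties give $d=O(\xi)$ at all pivots and at times $6$ and $7$.

The wires of an equation (A) give depths $\eta(1+y_i)$, $\eta(1+y_k)$ and $\eta(1+y_j)$ at the three points of its beam, each up to $O(\xi)$. The chord estimate shows that $y$ violates this equation by $O(\xi/\eta)$. The wire of an equation (C) gives the same bound directly.

The grid neighbors of $v_i$ are pivots, so $hJ(v_i)=2\eta y_i+O(\xi)$. By (A.3), $J(v_i)\ge-\delta$. Hence $y_i\ge-O(\xi/\eta)$.

Lemma 5 now bounds $r(x)$ as claimed. It also gives $d-d^x=O(M\xi)$ at all grid points other than tips. On a lever of load $a=O(M)$, the chord estimate gives $d(\mathrm{tip})=-a\,d(\mathrm{port})+O(M\xi)$, while $d^x(\mathrm{tip})=-a\,d^x(\mathrm{port})$. The error at the tips is therefore $O(M^2\xi)$. ∎

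### Proof of Theorem 3

Take $\rho=0$. Use $\Gamma=0$ if $\gamma=0$, and $\Gamma=\Gamma_M$ otherwise. By Proposition 6(i), each $W^x$ with $x\in P$ attains the lower bound $F_*$. By (ii) with $\delta=0$, there are no other minimizers.

The jump of $W^x$ at the port of the primary variable $x_i$ is $x_i/(8M)$. These $m$ ports are the required grid points. If $\gamma>0$, finish by multiplying all times by $\gamma/\Gamma$.

For Remark 4, note that each of these ports $v$ has an outgoing wire. Its fitted probability is $e^{-B(v)+\eta x_i}(1-e^{-u})$, where $u$ is its target. This probability determines $x_i$. ∎

### Proof of Theorem 7

Problems 2 and 3 are special cases of problem 4. Two reductions remain.

**From linear programs to one curve.** Take $\rho=2^{-CL}$ for a large integer constant $C$. Compute the $\theta$'s and $\beta$'s to accuracy $\rho$, as dyadic numbers in their permitted ranges. For the normalized rows, $r(x)$ then differs from $\|Ax-b\|_\infty$ by at most $M\rho$ on the cube.

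Choose the wire flows, $g_0$, $g_7$ and the left endpoints of the ties to be dyadic with $O(L)$ bits. Then all loads, tie strengths and inspection times are dyadic with $O(L)$ bits. The construction takes time $SL^{O(1)}$. If $\gamma>0$, rescale time by $\gamma/\Gamma$.

A point of $P$ has $r\le M\rho$, so Proposition 6(i) puts the optimum within $O(M\rho^2)$ of $F_*$. By (ii), a $\rho^2$-minimizer yields $x$ with $r(x)=O(M^{22}\rho)$. Undoing the row normalization multiplies the error by at most $S2^L$. For large $C$, the final error is at most $2^{-L}$.

**From the full problem to linear programs.** Let $\delta=2^{-L}$, and regard the baseline as a feature equal to $1$. Cut the feature pieces of site $i$ at its inspection times. Give each feature its own grid, made of the endpoints of its pieces. These grids have total size $O(S)$.

As in the representer theorem of [1], replace $w_j$ by its averages over the cells of its grid, extended as a constant on either side. This preserves the likelihood and the constraints, and does not increase total variation.

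Take as variables the cell values, the cumulative values $W_j(\tau)$, upper bounds on the absolute jumps, and the integrated hazards $\Delta_i$ over the censoring intervals. Apart from the terms $\phi(\Delta_i)$, this is a linear program with $O(S)$ nonzero coefficients.

Next we bound the variables. Cap each $w_j$ at $2^{CL}$. This increases neither the linear terms nor the penalty. Any $\Delta_i$ that changes remains at least $2^{(C-3)L}$, so its term $\phi(\Delta_i)$ is negligible. Then add $2^{-CL}$ to the baseline. For large $C$, we obtain a $\delta/4$-minimizer with all variables at most $2^{O(L)}$ and all $\phi(\Delta_i)=O(L)$. We may therefore replace $\phi(\Delta_i)$ by a variable $\ell_i\in[0,O(L)]$ subject to

$$e^{-\Delta_i}+e^{-\ell_i}\le1.\tag{A.5}$$

We approximate (A.5) by a small linear system. The idea goes back to [16], and we use the sawtooth approximation of the square from [17, 18]. For variables $z=z_0,z_1,\dots,z_k,s$ in $[0,1]$, impose

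$$z_l\le2z_{l-1},\qquad z_l\le2-2z_{l-1},\qquad s\ge z-\sum_{l=1}^k4^{-l}z_l.$$

Put $q(z)=z(1-z)$ and $z'=2\min(z,1-z)$. Then $q(z)=(z'+q(z'))/4$, and $t+q(t)$ increases on $[0,1]$. Iterating shows that the constraints force $s\ge z^2$. Choosing each $z_l$ as large as possible allows $s\le z^2+4^{-k}$.

Fix $\zeta=2^{-C'L}$ for a large constant $C'$. Choose $k=O(L)$ so that $2^k$ exceeds $1/\zeta$ and the bounds on all $\Delta_i$ and $\ell_i$. Chain $k$ squaring systems, starting from $1-2^{-k}u$, and call the last variable $o(u)$. Errors at most double at each squaring, and

$$0\le e^{-u}-(1-2^{-k}u)^{2^k}\le2^{-k}\qquad(0\le u\le2^k).$$

Hence the constraints force $o(u)\ge e^{-u}-\zeta$ and allow $o(u)\le e^{-u}+\zeta$. Replace (A.5) by $o(\Delta_i)+o(\ell_i)\le1+2\zeta$. The resulting linear system has $O(SL^2)$ nonzero coefficients, and the $\delta/4$-minimizer above extends to a solution of it.

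Conversely, take a point within the variable bounds that violates the constraints by at most $2^{-C''L}$, with $C''$ large. In the monotone model, replace each hazard by its running maximum. Then recompute the cumulative values, the jumps and the $\Delta_i$. Both this repair and the squaring chains amplify errors by at most $2^{O(L)}$, with a constant independent of $C''$. So (A.5) holds up to $O(\zeta)$. Since $\ell_i=O(L)$, this gives $\phi(\Delta_i)\le\ell_i+\delta/(8S)$ for large $C'$. The true objective thus exceeds the linear objective by at most $\delta/4$.

Finally, require the linear objective to be at most $V$, and convert the system to the form (2.2). Run the linear programming algorithm for its allotted time and check its output. It succeeds whenever $V$ exceeds the infimum by at least $\delta/4$, and any success gives a feasible hazard of objective at most $V+\delta/4$. So $O(L)$ bisection steps yield a $\delta$-minimizer, in total time $S^\alpha L^{O(1)}$. ∎

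### Proof of Theorem 8

Given triples of distinct indices, it is NP-complete to decide whether some $x\in\{0,1\}^m$ satisfies $x_i+x_j+x_k=1$ for every triple [19]. Build the averaging system for these rows. Its coefficients lie in $\{0,1/3,1/2\}$ and need no rounding.

Apply the construction with $\Gamma=\Gamma_M$ and $\rho=1/E$, where $E=M^{70}$. Make dyadic choices as in the previous proof. Multiply all times by $E$ and set $\gamma=\Gamma E$. All input numbers have $O(\log M)$ bits.

In the original time units, the penalty in the log objective $F^{\log}$ is $\Gamma E\sum_\tau\log(1+|J(\tau)|/E)$. Put $Q(W)=\sum_\tau J(\tau)^2$. Taylor's inequalities for $\log(1+z)$ give

$$0\le F^{\log}(W)-F_\Gamma(W)+\frac{\Gamma}{2E}Q(W)\le\frac{\Gamma}{3E^2}\sum_\tau|J(\tau)|^3.\tag{A.6}$$

Suppose a Boolean solution $x^*$ exists, and let $W$ be an $E^{-2}$-minimizer of $F^{\log}$. We show that $W$ reveals a solution.

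Comparison with $W^{x^*}$ gives $F^{\log}(W)=O(M)$. The loss is nonnegative, $\Gamma\ge M$, and $\log(1+z)$ is subadditive. Hence $E\log(1+\sum|J|/E)=O(1)$, and so $\sum|J|$ and $Q(W)$ are $O(1)$. Applying (A.6) to both $W$ and $W^{x^*}$, and using Proposition 6(i), we get

$$0\le F_\Gamma(W)-F_*\le\frac\Gamma{2E}\big(Q(W)-Q(W^{x^*})\big)+O(M/E^2).$$

This has two consequences:

$$Q(W)\ge Q(W^{x^*})-O(1/E),\qquad F_\Gamma(W)-F_*=O(M/E).\tag{A.7}$$

Proposition 6(ii) applies with $\xi=O(M^{-34})$. It yields $x$ with $r(x)=O(M^{-13})$ and $\|W-W^x\|_\infty=O(M^{-32})$. Every cell adjacent to a grid point $\tau\ge1$ has length at least $M^{-19}$. So the jumps of $W$ and $W^x$ differ by $O(M^{-13})$ at each of these $O(M)$ points. The jumps in $(0,1)$ have total size $O(M/E)$. Therefore

$$Q(W)=Q(W^x)+O(M^{-12}).\tag{A.8}$$

We evaluate $Q(W^x)$ from the slopes in the proof of Proposition 6(i). Because of the dummies, every primary block has neighbors at distance $1/M$ on both sides. If its variable has value $y$, its port has jump $y/(8M)$. By (A.4), each of its tips has jump

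$$\frac1{2M}-\frac y{16M}+O(M^{-8}).$$

All other jumps are bounded and vary with $x$ by $O(M^{-8})$. Summing over the complementary values $y=x_i$ and $y=1-x_i$ gives

$$Q(W^x)=Q(W^{x^*})-\frac3{64M^2}\sum_{i=1}^mx_i(1-x_i)+O(M^{-7}).$$

With (A.7) and (A.8), this implies $\sum_ix_i(1-x_i)=O(M^{-5})$. Round $x$ to the nearest Boolean vector. Each triple sum is then an integer within $O(M^{-5})$ of $1$, so it equals $1$. Rounding and checking the result therefore decides the instance.

To amplify the error, repeat each of the $n_0=O(M)$ sites $R$ times and multiply $\gamma$ by $R$. The grid is unchanged and the objective is multiplied by $R$. Choose an integer $R\geq(n_0E^2)^{1/\varepsilon}$ that is polynomial in $M$. With $n=Rn_0$ we have $n^{1-\varepsilon}\le RE^{-2}$. So an $n^{1-\varepsilon}$-minimizer of the new instance is an $E^{-2}$-minimizer of the old one. ∎
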